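# The Size of Neural Samplers: Polynomial in the Wasserstein Action, Doubly Exponential in the Poincaré Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a neural network must be in order to transport a Gaussian to an unnormalized Boltzmann density $\rho_D$ on $\mathbb R^d$. First, we prove that every regular Boltzmann curve has an accurate velocity network whose size is polynomial in the dimension and in the Wasserstein action of the curve. Neither convexity nor a spectral gap is needed, and a polynomial dependence on the action is necessary. Second, we show that a spectral gap of the target is no substitute for a short curve. We construct energies with bounded Hessian and Poincaré constant $O(\log d)$ on which flows and importance-weighted diffusion samplers need $\exp(\Omega(d/\log d))$ trained bits or energy evaluations, however they are trained. The worst-case size is thus at least doubly exponential in the Poincaré constant. For these targets, every regular learned interpolation of smaller size has an exploding velocity field, and the gradient flow interpolation has no small network. Moreover, any map that sends the Gaussian even roughly to $\rho_D$ has Lipschitz constant $\Omega(\sqrt d/\log d)$.

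## 1 Introduction

Our subject is sampling from a density $\rho_D=e^{-f_D}/Z_D$ when only the energy $f_D$ can be evaluated. Many neural samplers connect the standard Gaussian $\rho_Z\propto e^{-f_Z}$ to $\rho_D$ by a curve $\rho_t\propto e^{-f_t}$, represent a velocity field $v_t$ of this curve by a network, and solve
$$\partial_t\varphi_t=v_t(\varphi_t),\qquad \varphi_0=\mathrm{Id}.\tag{1}$$

Chemseddine, Wald, Duong and Steidl [6] compare three curves: the linear interpolation $(1-t)f_Z+tf_D$, the learned interpolation of Máté and Fleuret [23], and the gradient flow interpolation, which follows the Ornstein–Uhlenbeck process. They prove that a Poincaré inequality along the curve yields a square integrable velocity, and show that $\|v_t\|_{L_2(\rho_t)}$ can explode for the linear interpolation. They leave open how well the other two curves behave.

Two questions lie behind their work. If the velocity does not explode, can a small network represent it? And if the target is easy, can the explosion always be avoided by learning a better curve? We show that the first answer is yes. The second is no, even for targets whose condition number is almost independent of the dimension.

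**Contributions.**

1. Along any regular curve of Wasserstein action $\mathcal A$, we construct a network of size $\operatorname{poly}(d,\mathcal A,1/\varepsilon)$ that solves the continuity equation and samples up to error $\varepsilon$, see Theorem 1.
2. We construct targets with bounded Hessian and Poincaré constant $O(\log d)$ on which every sampler that can be run backwards has size $\exp(\Omega(d/\log d))$. The same holds for every generative model without access to the energy, see Theorem 2.
3. We deduce that these targets are far from all images of the Gaussian under moderately Lipschitz maps, and that all three interpolations fail on them, see Corollaries 4–7.

**Related Work.** Guo, Tao and Chen [13] bound the cost of annealed Langevin Monte Carlo by a polynomial in the action. Their algorithm is stochastic and gives no transport map. Chen and Liu [7] relate the length of the linear interpolation to the minimization of the residual loss in function space, and give examples of exponential length. Their optimization path is essentially the field in Step 1 of our proof of Theorem 1. Bounds on the sampling error by the residual appear in [1], and Langevin estimates of velocities in [10]. Approximation theorems for normalizing flows are proved in [21, 27]. To our knowledge, they give no size bounds polynomial in $d$. Freezing a Monte Carlo scheme into a network is known for Kolmogorov equations [12]. We combine it with randomly shifted grids, as in [26], to avoid exponentially large derivatives.

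Ghio et al. [11] predict that samplers following the denoising path fail on certain spin glasses where Langevin dynamics succeeds. Montanari and Vu [25] prove failures of denoising diffusions under conjectured information–computation gaps. Our lower bound covers all paths and needs no conjecture, but treats the energy as an oracle. The exponential query bounds for multimodal targets [15] concern instances that are also hard for Langevin dynamics.

Distributions that are easy to sample but hard to compress or to sample invertibly are studied in cryptography [17, 29]. Our lower bound borrows from the discrete logarithm problem with preprocessing [9] and from the reduction of advice to many independent instances [16]. The unusual geometry of flat tori over dense lattices was exploited by Khot and Naor [20], and embeddings of tori by Gaussian bumps appear in [14].

## 2 Wasserstein Action and Network Size

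### 2.1 Background

The letters $c,C$ denote positive absolute constants, which may change from line to line. The Poincaré constant $C_P(\rho)$ is the least $\kappa$ such that $\operatorname{Var}_\rho g\le\kappa\int\|\nabla g\|^2\,d\rho$ for all smooth $g$.

For a Boltzmann curve $(\rho_t)_{t\in[0,1]}$, put $g_t=\partial_tf_t-\mathbb E_{\rho_t}[\partial_tf_t]$. The residual and the loss of a vector field $v$ are
$$\operatorname{res}_t(v)=g_t+\langle\nabla f_t,v_t\rangle-\nabla\cdot v_t,\qquad L(v)=\int_0^1\|\operatorname{res}_t(v)\|_{L_2(\rho_t)}^2\,dt,$$
where the divergence is distributional. This is the loss of [6, 23], weighted by $\rho_t$. We have
$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=-\operatorname{res}_t(v)\,\rho_t.\tag{2}$$
Define
$$\mathcal A_\varepsilon=\inf\Big\{\int_0^1\|v_t\|^2_{L_2(\rho_t)}\,dt:\ L(v)\le\varepsilon^2\Big\}.$$
Then $\mathcal A=\mathcal A_0$ is the *Wasserstein action*, and $\mathcal A_\varepsilon\le\mathcal A$. By [6, Theorem 2],
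$$\mathcal A\le\sup_tC_P(\rho_t)\int_0^1\|g_t\|^2_{L_2(\rho_t)}\,dt.\tag{3}$$

Write $\langle x\rangle=1+\|x\|$, and let $K\ge\max\{d,2\}$ be an integer. We call the curve *$K$-regular* if $f\in C^2([0,1]\times\mathbb R^d)$ and, for all $t$ and $x$,
$$\|\nabla^2f_t\|\le K,\qquad \|\nabla f_t\|,\ \|\nabla\partial_tf_t\|\le K\langle x\rangle,\qquad |\partial_tf_t|,\ |\partial_t^2f_t|\le K\langle x\rangle^2,\qquad \mathbb E_{\rho_t}\langle x\rangle^8\le K.$$

### 2.2 Short Curves Have Small Networks

A *network* is a feed-forward graph of affine maps, ReLUs, products, and evaluations of $\nabla f_t$ and $\partial_tf_t$. Its size counts nodes and bits of weights. If these two derivatives are themselves given by networks, they can be substituted, and no oracle remains.

**Theorem 1.** *Let the curve be $K$-regular, and suppose that $\varepsilon\ge1/K$ and $\mathcal A_\varepsilon\le K$. Then there is a network $v$ of size $K^C$ with the following properties.*

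1. *The field $v_t$ and its first two space derivatives are bounded by $K^C$, and $L(v)\le9\varepsilon^2$.*
2. *Its flow satisfies $\operatorname{TV}((\varphi_1)_\sharp\rho_0,\rho_1)\le2\varepsilon$. The same holds for an Euler discretization with $K^C$ steps $\mathrm{Id}+w_i$, where each $w_i$ is $\frac12$-Lipschitz and bounded by one.*

*Random weights whose law depends only on $d$ and $K$ achieve this with probability at least $3/4$.*

The proof is in Appendix A.1. Conversely, a field bounded by $K$ with loss at most $\varepsilon^2$ shows that $\mathcal A_\varepsilon\le K^2$. Hence, up to a constant factor in $\varepsilon$, a regular curve has a velocity network of polynomial size and magnitude if and only if $\mathcal A_\varepsilon$ is polynomial.

By (3), the theorem applies under a polynomial Poincaré constant along the curve. This includes all regular log-concave curves, since there $C_P(\rho_t)\le C\,\mathbb E_{\rho_t}\|x\|^2$ by [19]. It also covers multimodal targets. As in [13], let $\rho_D=\sum_ip_i\mathcal N(m_i,I)$ with all $\|m_i\|=r$. Then $f_t(x)=f_D(tx)+(1-t^2)f_Z(x)$ gives $\rho_t=\sum_ip_i\mathcal N(tm_i,I)$, so that $\mathcal A\le r^2$.

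### 2.3 Well-Conditioned Targets Can Need Huge Networks

For the lower bound we allow much more than networks. A *query* at $x$ returns the restriction of $f_D$ to the ball of radius $\delta=10^{-3}\sqrt d$ around $x$. A *model of size $K$* is a family of measurable algorithms, indexed by $\theta\in\{0,1\}^K$, each making at most $K$ adaptive queries per call. Computation is free.

The family is fixed before $f_D$ is drawn, but $\theta$ may be any function of $f_D$. Thus training is unrestricted, and $\theta$ may encode the architecture, the weights, stored samples and the digits of $Z_D$.

A *two-way sampler* is a model that consists, for each $\theta$, of a law $\nu$ on a standard Borel latent space, a deterministic generator $G$, and a randomized encoder $E$. With $X\sim\rho_D$, its *overlap* is
$$\operatorname{Ov}(\theta)=\inf_{\mathcal B}\Big\{\nu(\mathcal B^c)+\mathbb P\big(E(X)\in\mathcal B,\ \|G(E(X))-X\|\le\delta\big)\Big\},$$
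where $\mathcal B$ ranges over measurable sets of latents. The overlap is close to one if the code $E(X)$ has approximately the law $\nu$ and reconstructs $X$ roughly. For $z\sim\nu$, a maximal coupling gives
$$\operatorname{Ov}(\theta)\ge1-\operatorname{TV}\big(\operatorname{law}(z,G(z)),\ \operatorname{law}(E(X),X)\big).\tag{4}$$

**Theorem 2.** *Let $d\ge C$ and $C\log d\le\kappa\le\sqrt d$, and put*
$$M=(\kappa/\log d)^{cd/\log d}.$$
*There is a random smooth energy $f_D$ on $\mathbb R^d$ with the following properties.*

1. *Always $\|\nabla^2f_D\|\le C$, $\nabla f_D(0)=0$ and $C_P(\rho_D)\le\kappa$. The energy differs by at most $Cd$ from a fixed $1$-strongly convex function with minimum value zero at the origin. It is non-random outside the centered ball of radius $C\sqrt d$.*
2. *Every two-way sampler of size $K$ satisfies $\mathbb E\max_\theta\operatorname{Ov}(\theta)\le K^3/M$.*
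3. *For any $2^K$ probability measures $\mu_\theta$ fixed in advance, $\mathbb P\big(\min_\theta W_1(\mu_\theta,\rho_D)\le\delta/2\big)\le2K^3/M$.*

For $\kappa=C\log d$ we obtain $M=\exp(\Omega(d/\log d))$, and for $\kappa=d^a$ with fixed $a\in(0,\frac12]$ we obtain $M=\exp(\Omega(ad))$. In contrast, by part 1 the density of $\mathcal N(0,I/C)$ is at most $e^{Cd}\rho_D$. From this start, Langevin Monte Carlo reaches total variation error $\varepsilon$ with $\operatorname{poly}(d,1/\varepsilon)$ gradient evaluations [8].

The proof is given in Appendices A.2–A.4. The target lies near a randomly embedded flat torus with a very large spectral gap. A generator can reach a typical point only by following the torus from a stored location. Combined with an encoder, it would therefore find the torus coordinates of a given sample, and local queries do not reveal these coordinates.

**Remark 3.** Take the energy of Theorem 2 in dimension $d'\le d$ and append independent Gaussian coordinates. A sampler for the product yields one for the first factor, because the encoder can draw the extra coordinates itself. So part 2 persists with the values of $\delta$ and $M$ belonging to $d'$. This has two consequences.

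(i) Choose $d'=\lfloor e^{c\kappa}\rfloor$. For $C\le\kappa\le\log d$, targets with bounded Hessian and Poincaré constant at most $\kappa$ can then require size $\exp(\exp(c\kappa))$.

(ii) Choose $\kappa=\sqrt{d'}$. By part 1, the Holley–Stroock perturbation lemma [2] and (3), the linear interpolation is $Cd^4$-regular and has action at most $e^{Cd'}$. The required size is at least $e^{cd'}$. Thus, for $C\le A\le e^d$, curves of action at most $A$ can require size $A^c$. The dependence on the action in Theorem 1 is therefore optimal up to the exponent.

## 3 Consequences for Neural Sampling

Let $f_D$ be as in Theorem 2. In each statement below, $K=\lfloor M^c\rfloor$ for a sufficiently small $c$, and the conclusion holds with probability at least $1-1/K$ over $f_D$, for all $\theta$ simultaneously. The omitted proofs are in Appendix A.5.

### 3.1 Flows & Diffusion Samplers

Our first consequence is purely geometric.

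**Corollary 4.** *Every map $G:\mathbb R^d\to\mathbb R^d$ with $W_1(G_\sharp\rho_Z,\rho_D)\le\delta/4$ has Lipschitz constant at least $c\sqrt d/\log d$.*

**Corollary 5.** *Consider a sampler started in $\rho_Z$, with $K$ trained bits, of one of the following types.*

- *(a) A bijection which, like its inverse, is evaluated with $K$ queries.*
- *(b) A composition of $K$ layers $\mathrm{Id}+w_i$, where each $w_i$ is $\frac12$-Lipschitz, bounded by $K$, and evaluated with $K$ queries.*
- *(c) The exact flow (1) of a complete, locally Lipschitz field that is bounded by $K$ on $\{\|x\|\le d\}$, where $v_t(x)$ depends on $f_D$ only through its value and derivatives at $x$.*
- *(d) A Markov chain with nondegenerate Gaussian steps, together with any backward chain started in $\rho_D$, each using $K$ queries in total.*

*In cases (a)–(c), the output law has total variation distance at least $1-1/K$ from $\rho_D$. In case (d), the same bound holds between the forward and backward path laws.*

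The Bretagnolle–Huber inequality $e^{-\mathrm{KL}}\le2(1-\operatorname{TV})$ and $\mathrm{KL}\le\log(1+\chi^2)$ then bound the effective sample size $1/(1+\chi^2)$ by $2/K$.

### 3.2 Linear & Learned Interpolation

Learning the curve cannot always remove the explosion of the velocity.

**Corollary 6.** *Let a model of size $K$ compute $\nabla f_t^\theta$ and $\partial_tf_t^\theta$. If the curve $f_t^\theta$ is $K$-regular and joins $\rho_Z$ to $\rho_D$, then every vector field with $L(v)\le1/16$ satisfies*
$$\int_0^1\|v_t\|_{L_2(\rho_t)}^2\,dt>K.$$

*Proof.* Otherwise, Theorem 1 with $\varepsilon=1/4$ gives a sampler of type (b) and size $K^C$ with total variation error at most $1/2$. Its wiring depends only on $d$ and $K$, and we append its weights to $\theta$. For small $c$, Corollary 5 excludes this. ∎

### 3.3 Gradient Flow Interpolation

Now let $\rho_t$ be the law of $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim\rho_D$, and let $v_t=\nabla(f_t-f_Z)$. This velocity does not explode, but small networks cannot approximate it.

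**Corollary 7.** *We have $\|v_t\|_{L_2(\rho_t)}\le Ce^{-t}\sqrt d$. However, every model $v^\theta$ of size $K$ satisfies*
$$\int_0^{\lceil\log d\rceil}\|v_t-v_t^\theta\|^2_{L_2(\rho_t)}\,dt\ge c\log M.$$

For $\kappa=d^a$, this error is of order $d$, like the error of the zero field.

## 4 Conclusions

**Discussion.** The velocity norm studied in [6] determines, up to polynomial factors, whether a regular curve has a small and moderately bounded velocity network. The spectral gap of the target, which governs Langevin dynamics, gives no such guarantee. On our examples, regular curves that are cheap to evaluate are exponentially long, and the short gradient flow curve is exponentially expensive to evaluate.

**Limitations and Outlook.** The exponent in Theorem 1 is large, and the theorem does not analyze gradient-based training. The energies in Theorem 2 have exponentially long descriptions, so the size bounds concern black-box access. We have no upper bound matching the double exponential in Remark 3. It also remains open whether superpolynomial size can be necessary when the Poincaré constant is bounded.

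## A Appendix

### A.1 Construction of the velocity network

We prove Theorem 1. Replacing $K$ by a fixed power, we may assume that it is large. In Steps 1–3 we fix $t$, omit it, and write $\|\cdot\|_p$ for the norm of $L_p(\rho_t)$. Regularity gives $\|\partial_tf\|_4,\|g\|_4\le K^{3/2}$.

**Step 1: A truncated solution of the Poisson equation.** Let $P_s$ be the semigroup of $dX_s=-\nabla f(X_s)\,ds+\sqrt2\,dB_s$, with generator $\mathcal L=\Delta-\langle\nabla f,\nabla\rangle$. Put $T=K^5$ and $u=\int_0^TP_sg\,ds$. The spectral theorem gives
$$\mathcal Lu=P_Tg-g,\qquad\|\nabla u\|_2\le\sqrt T\|g\|_2\le K^4,\qquad\|\nabla P_T\psi\|_2\le T^{-1/2}\|\psi\|_2.$$
Choose $v^*$ with $L(v^*)\le\varepsilon^2$ and action at most $2K$. Integration by parts yields
$$\int g\,P_T\psi\,d\rho=\int\operatorname{res}(v^*)P_T\psi\,d\rho-\int\langle v^*,\nabla P_T\psi\rangle\,d\rho.$$
Hence $\|P_Tg\|_2\le\|\operatorname{res}(v^*)\|_2+T^{-1/2}\|v^*\|_2$. In $L_2(dt)$, the right-hand side has norm at most $\varepsilon+2K^{-2}$.

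**Step 2: Smoothing.** Choose a piecewise polynomial probability density $\phi_1\in C^3(\mathbb R)$ that vanishes for $|s|\ge\frac12-\frac1{8d}$, is maximal on all of $|s|\le\frac12-\frac1{4d}$, and satisfies $|\phi_1^{(j)}|\le Cd^j$. Put
$$\sigma=K^{-10},\qquad\phi(x)=\sigma^{-d}\prod_i\phi_1(x_i/\sigma).$$
Since $(\max\phi_1)^d\le2$, the function $\sigma^d\phi$ and its derivatives up to order three are bounded by $K^C$.

Let $\chi\in[0,1]$ be a fixed piecewise polynomial $C^3$ function of $\|x\|^2/K^{12}$, equal to one for $\|x\|\le K^6$ and to zero for $\|x\|\ge2K^6$. Near its support, $f$ and $g$ vary by at most $K^{-2}$ over distances $\sigma\sqrt d$. Therefore, for every $\psi$ supported in $[-\sigma/2,\sigma/2]^d$,
$$\|1_{\operatorname{supp}\chi}\,(\psi*F)\|_2\le2\|\psi\|_{L_1(dx)}\|F\|_2.\tag{5}$$
Write $v[F]=-\chi\nabla(\phi*F)$. We have $\mathcal L(\phi*u)=\phi*\mathcal Lu+e$ with $|e|\le K\sigma\sqrt d\,(\phi*\|\nabla u\|)$. Consequently,
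$$\operatorname{res}(v[u])=(1-\chi)g+\chi(g-\phi*g)+\chi\,\phi*P_Tg+\chi e+\langle\nabla\chi,\phi*\nabla u\rangle.$$
The first term has norm at most $\|g\|_4\,\rho(\|x\|>K^6)^{1/4}\le K^{-2}$, and the second is bounded by $K^{-2}$. Applying (5) to the others gives
$$\|\operatorname{res}(v[u])\|_2\le2\|P_Tg\|_2+CK^{-2}.$$

**Step 3: An estimator of $u$.** Let $g^J$ be $\partial_tf$ clipped to $[-J,J]$. For independent standard Gaussians $\xi=(\xi_i)$, set
$$Y_0=z,\qquad Y_{i+1}=Y_i-h\nabla f(Y_i)+\sqrt{2h}\,\xi_i,\qquad\hat u(z,\xi)=h\sum_{i<T/h}g^J(Y_i).$$
Put $\bar u=\mathbb E_\xi\hat u$. Three errors separate $\bar u$ from $u+T\mathbb E_\rho[\partial_tf]$.

- Clipping gives $\|g^J-\partial_tf\|_2\le K^3/J$.
- For the stationary diffusion and $|s-s'|\le h\le1$, the $L_4$ norm of $X_s-X_{s'}$ is at most $CK^{5/4}\sqrt h$. So $g^J(X_s)-g^J(X_{s'})$ has $L_2$ norm at most $CK^3\sqrt h$.
- By Girsanov's theorem [18], the KL divergence of the diffusion from the Euler chain, averaged over $z\sim\rho$, is at most $CTK^5h$.

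Pinsker's inequality and $|\hat u|\le TJ$ now give
$$\|\bar u-u-T\mathbb E_\rho[\partial_tf]\|_2\le CTK^3\big(J^{-1}+J\sqrt{Th}\big).$$
Adding a constant to $F$ does not change $v[F]$. By (5), applied to the derivatives of $\phi$, the map $F\mapsto\operatorname{res}(v[F])$ is $K^C$-Lipschitz in $L_2(\rho)$. Choose first $J$ and then $1/h$ as large fixed powers of $K$. Replacing $u$ by $\bar u$ then changes the residual by at most $K^{-2}$.

**Step 4: Random grids.** The derivative of $\hat u(z,\xi)$ in $z$ can be exponentially large, so we avoid differentiating it. For $a$ uniform in $[0,\sigma]^d$, put
$$F_{a,\xi}(t,x)=\sigma^d\sum_{z\in a+\sigma\mathbb Z^d}\phi(x-z)\,\hat u_t(z,\xi).$$
Then $\mathbb EF_{a,\xi}=\phi*\bar u$. The summands have disjoint supports, so the space derivatives of $F_{a,\xi}$ up to order three are bounded by $K^C$. With $N$ independent copies, define
$$v=-\frac\chi N\sum_{j=1}^N\nabla F_{a^j,\xi^j}.$$
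Its residual has mean $\operatorname{res}(v[\bar u])$ and pointwise variance at most $K^C/N$. Let $N$ be a large fixed power of $K$. By Markov's inequality, $L(v)^{1/2}\le2\varepsilon+CK^{-2}$ with probability at least $0.9$. This is less than $3\varepsilon$.

For each $j$, only the grid point nearest to $x$ matters. Since $\phi$ vanishes near the cell boundaries, rounding to the grid can be replaced by a continuous piecewise linear function. On the support of $\chi$, this function and the periodized $\phi_1,\phi_1'$ have $K^C$ polynomial pieces. They are represented exactly by ReLUs and products, so $v$ has $K^C$ nodes.

**Step 5: Sampling.** By (2),
$$\partial_t\big[\rho_t(\varphi_t)\det D\varphi_t\big]=-(\operatorname{res}_t(v)\rho_t)(\varphi_t)\det D\varphi_t.$$
Integration gives $\|(\varphi_1)_\sharp\rho_0-\rho_1\|_{L_1(dx)}\le L(v)^{1/2}\le3\varepsilon$.

For the discretization, let $t_i=ih'$ and draw $\tau_i$ independently and uniformly in $[t_i,t_{i+1}]$. Taylor expansion of the change-of-variables formula and of $t\mapsto\rho_t$ gives, in $L_1(dx)$,
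$$(\mathrm{Id}+h'v_{\tau_i})_\sharp\rho_{t_i}=\rho_{t_i}-h'\nabla\cdot(\rho_{\tau_i}v_{\tau_i})+O(K^Ch'^2),$$
$$\rho_{t_{i+1}}=\rho_{t_i}+h'\partial_t\rho_{\tau_i}+O(K^Ch'^2).$$
Push-forwards do not increase $L_1$ distances. The total error is therefore at most
$$h'\sum_i\|\operatorname{res}_{\tau_i}(v)\|_{L_2(\rho_{\tau_i})}+K^Ch'.$$
The first term has mean at most $3\varepsilon$ and variance at most $K^Ch'$. If $1/h'$ is a large fixed power of $K$, the $L_1$ error is below $3.5\varepsilon$ with probability at least $0.9$, and the increments $h'v_{\tau_i}$ have the stated bounds.

Finally, all Gaussian weights are bounded by $K^C$ with probability at least $0.99$. In this range, the residual norms are $2^{K^C}$-Lipschitz in the weights and times. Rounding these to $K^C$ bits preserves the conclusions. ∎

### A.2 A random torus

We turn to Theorem 2. Put
$$n=d-2,\qquad k=\lfloor c_1d/\log d\rfloor,\qquad r_0=10^{-3},\qquad\lambda=C_1d,\qquad\beta=8\lambda/r_0^2,$$
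where $c_1\le1/2$ is small and $C_1\ge1$ is large. Let $R$ be an integer with $(51^2\cdot101)^2\le R\le d^{1/4}$. Until the rescaling at the end of A.3, the constants $c,C$ do not depend on $C_1$. Terms $o(1)$ refer to $d\to\infty$.

**The lattice.** By the Conway–Thompson theorem [24, Theorem II.9.5], for large $k$ there is a self-dual lattice $\Lambda\subset\mathbb R^k$ with minimum distance at least $\sqrt k/5$. By [3], the covering radius of a lattice times the minimum distance of its dual is at most $k/2$. So the Voronoi cell $\mathcal V$ of $\Lambda$, which has volume one, has radius at most $2.5\sqrt k$. Set
$$\mathbb T=\mathbb R^k/R\Lambda,\qquad\Gamma=\Lambda/R\Lambda,\qquad|\Gamma|=R^k.$$
The Laplacian on $\mathbb T$ has eigenvalues $4\pi^2\|\xi\|^2/R^2$, $\xi\in\Lambda$. Hence the uniform law on $\mathbb T$ has Poincaré constant at most $R^2/k$. By packing, a ball of radius $t\sqrt k$ contains at most $(1+10t)^k$ points of $\Gamma$.

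**The embedding.** Fix a smooth cutoff $\vartheta\in[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $\psi_0\propto e^{-\|z\|^2}$ have unit norm in $L_2(\mathbb R^k)$, and put $\psi=\psi_0\,\vartheta(\|z\|/\sqrt k)$. Regard $\Psi(u)=\psi(\cdot-u)$ as an element of $L_2(\mathbb T)$. With an $\mathbb R^n$-valued white noise $W$ on $\mathbb T$, define the smooth random map
$$\Phi(u)=n^{-1/2}W(\Psi(u)).$$
Splitting the noise over the cells $i+\mathcal V$ gives $\Phi(u)=\sum_{i\in\Gamma}\Phi_i(u-i)$ with independent, identically distributed Gaussian functions $\Phi_i$. We call them the *entries*. Entry $i$ affects $\Phi(u)$ only if $\operatorname{dist}(i,u)\le4.5\sqrt k$.

**Lemma A.1.** *With probability at least $1/2$, for all $u,u'\in\mathbb T$ and all unit vectors $\xi$,*
$$\|\Phi\|\le2,\qquad\tfrac12\le\|\partial_\xi\Phi\|\le2,\qquad\|\partial_\xi^2\Phi\|\le2,$$
$$\|\Phi(u)-\Phi(u')\|\ge\tfrac14\min\{\operatorname{dist}(u,u'),\tfrac14\}.\tag{6}$$

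*Proof.* The function $\psi_0^2$ is the density of $\mathcal N(0,I/4)$. Hence $\psi-\psi_0$ and its directional derivatives up to order three have norm $o(1)$. Gaussian integration gives
$$\langle\Psi(u),\Psi(u')\rangle=e^{-\operatorname{dist}(u,u')^2/2}+o(1),\qquad\|\partial_\xi\Psi\|=1+o(1),\qquad\|\partial_\xi^2\Psi\|=\sqrt3+o(1),$$
and all directional derivatives up to order three have norm at most $C$.

Let $\mathcal S$ consist of all $\Psi(u)$, $\partial_\xi\Psi(u)$, $\partial^2_\xi\Psi(u)$ and $\Psi(u)-\Psi(u')$. This set has radius at most $C$ and $\epsilon$-covering numbers at most $(Ck/\epsilon)^{2k}$. By Dudley's bound, its Gaussian width is at most $C\sqrt{k\log k}$. The matrix deviation inequality [22] states that, with probability at least $1-e^{-s^2}$,
$$\sup_{h\in\mathcal S}\big|\|W(h)\|-\sqrt n\|h\|\big|\le C\big(\operatorname{width}(\mathcal S)+s\operatorname{rad}(\mathcal S)\big).$$
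For $s=1$ and small $c_1$, the right-hand side is at most $\sqrt n/10$. This proves the first three bounds.

If $\operatorname{dist}(u,u')\ge1/4$, then $\|\Psi(u)-\Psi(u')\|\ge0.24$, which gives (6). For a distance $t\le1/4$, Taylor's formula gives the lower bound $t/2-t^2\ge t/4$. ∎

Let $\mathcal G$ be the event of Lemma A.1. Our random energy will be drawn conditionally on $\mathcal G$. Put $r(x)=\operatorname{dist}(x,\Phi(\mathbb T))$ and
$$p(x)=\Big(\frac\beta{2\pi}\Big)^{k/2}\int_{\mathbb T}e^{-\beta\|x-\Phi(u)\|^2/2}\,\vartheta\Big(\frac{\|x-\Phi(u)\|}{2r_0}\Big)\,du.\tag{7}$$
Let $p_0$ be the same expression without the cutoff. Fix a smooth nondecreasing $\omega$ with $\omega(t)=t$ for $t\le4/5$, $\omega(t)\le t$ everywhere, and $\omega=1$ on $[2,\infty]$. Set $V=-\lambda^{-1}\log p$ and $w=\omega(V)$.

**Lemma A.2.** *On $\mathcal G$, the function $w$ is smooth, $-o(1)\le w\le1$, and $\|\nabla w\|,\|\nabla^2w\|\le C$. Moreover:*

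1. *$w=1$ where $r\ge r_0$, and $w\le4r^2/r_0^2+o(1)$ everywhere;*
2. *$\|\nabla w\|\ge1$ where $1/4\le w\le3/4$;*
3. *$e^{-\lambda w}=(1+o(1))p_0$ where $w\le3/4$.*

*Proof.* We have $R^k(\beta/2\pi)^{k/2}\le e^\lambda$. Thus $V\ge3$ where $r\ge r_0$, and $w=1$ near this set.

Let $r(x)<r_0$, and let $u_*$ minimize $h(u)=\|x-\Phi(u)\|^2/2$. On the ball $B_*=B(u_*,1/40)$, Lemma A.1 gives
$$\partial_\xi^2h=\|\partial_\xi\Phi\|^2-\langle x-\Phi,\partial_\xi^2\Phi\rangle\in[1/8,5].$$
Outside $B_*$, (6) gives $\|x-\Phi(u)\|\ge5r_0$. Let $p_*$ be $p_0$ with the integral restricted to the fixed ball $B_*$. Comparison with Gaussian integrals yields
$$\tfrac12\,5^{-k/2}\le p_*(x)\,e^{\beta r^2/2}\le8^{k/2}.$$
The integrands of $p$, $p_0$ and $p_*$ differ only where $\|x-\Phi(u)\|\ge2r_0$. So these functions and their first two derivatives differ at $x$ by at most $C\beta^2e^{-15\lambda}\le e^{-\lambda}p_*(x)$. This proves part 3, and shows that $V$ agrees with $V_*=-\lambda^{-1}\log p_*$ to second order at $x$, up to $o(1)$.

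Under the law proportional to $e^{-\beta h}$ on $B_*$,
$$\nabla V_*=\frac\beta\lambda(x-\mathbb E\Phi),\qquad\nabla^2V_*=\frac\beta\lambda(I-\beta\operatorname{Cov}\Phi).$$
This law is $\beta/8$-strongly log-concave with mode $u_*$. The Brascamp–Lieb inequality [4] gives $\operatorname{Cov}\Phi\preceq32I/\beta$, and integration by parts gives $\mathbb E\|u-u_*\|^2\le8k/\beta=o(1)$. Hence
$$V=4r^2/r_0^2+o(1),\qquad\|\nabla V\|=8r/r_0^2+o(1),\qquad\|\nabla^2V\|\le C.$$
The remaining claims follow. ∎

### A.3 An energy with a small Poincaré constant

The function $w$ is flat away from the torus. This hides the torus, but also creates a metastable region. We remove it with an additional angle $s$, along which the flat region descends to the single point $x_0=\Phi(0)$.

Fix the following smooth functions.

- The functions $q$ and $\Omega$ are nondecreasing in $t=\|x-x_0\|$. We take $q=100t^2/r_0^2$ for $t\le6$ and $q$ constant for $t\ge7$. We take $\Omega=0$ for $t\le5$ and $\Omega=t^2$ for $t\ge6$.
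- The function $\eta$ is nondecreasing, zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$.
- The function $\alpha$ is nonincreasing from $10$ to $0$ on $[-1,4]$, with $\alpha'\le-2$ on $[0,\pi]$.
- On each of the last three intervals below, $\chi$ is nondecreasing from $0$ to $1$. Both $\alpha$ and $\chi$ are constant near the endpoints of their intervals.

For $s\in\mathbb R/2\pi\mathbb Z$, define the smooth bounded function
$$H(x,s)=-\cos s+\begin{cases}w+\alpha(s)\eta(w),&s\in[-1,4],\\(1-\chi(s))w,&s\in[4,4.4],\\ \chi(s)q,&s\in[4.4,4.8],\\(1-\chi(s))q+\chi(s)(w+10\eta(w)),&s\in[4.8,2\pi-1].\end{cases}$$

Write $y\in\mathbb R^2$ in polar coordinates $(\varrho,s)$. Choose a smooth $b$ with $b=1-\varrho^2$ on $[0,\frac14]$, $b=(\varrho-1)^2$ on $[\frac12,\infty)$, and $b'<0$ on $(0,1)$. Choose a smooth $\zeta\in[0,1]$ that equals one on $[\frac12,\frac32]$ and vanishes outside $(\frac14,2)$. Put
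$$U(x,y)=\zeta(\varrho)H(x,s)+\Omega(x)+C_0b(\varrho),\qquad\rho_U\propto e^{-\lambda U}.$$
Here $C_0\ge1$ is chosen so that $C_0|b'|\ge1+|\zeta'|\sup|H|$ on $[\frac14,\frac12]\cup[\frac32,2]$. By Lemma A.2, $\|\nabla^2U\|\le C$.

Consider the three disjoint regions
$$D_1=\{w,\ |s|,\ |\varrho-1|<\tfrac12\},\qquad D_2=\{w,\ |s-\pi|,\ |\varrho-1|<\tfrac12\},\qquad D_3=\{\varrho<\tfrac14\}.$$
Define $D_j'$ by halving the bounds in $D_j$.

**Lemma A.3.** *Outside $D_1'\cup D_2'\cup D_3'$ we have $\|\nabla U\|\ge c$.*

*Proof.* If $\varrho\ge1/8$ and $|\varrho-1|\ge1/4$, then $|\partial_\varrho U|\ge c$. So let $|\varrho-1|<1/4$, where $\zeta=1$.

Suppose first that $s\in[-1,4]$. There are three cases.

- If $w<1/4$, then $|\partial_sU|=|\sin s|\ge c$ outside $D_1'\cup D_2'$.
- If $1/4\le w\le3/4$, then $\Omega$ vanishes near $x$, and $\|\nabla_xU\|=(1+\alpha\eta')\|\nabla w\|\ge1$.
- If $w>3/4$, then $\partial_sU=\sin s+\alpha'(s)\le-c$.

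On the remaining intervals, $\sin s\le-3/4$. Lemma A.2 gives $w\ge-o(1)$ and $w+10\eta(w)\le q+o(1)$. Therefore $\partial_sU\le-1/2$ on the second and fourth intervals.

On the third interval, the same holds unless $\chi'q>1/4$. In that case $\chi'\ge c$ and $q\ge c$. Since $\chi'$ vanishes at the zeros of $\chi$, compactness gives $\chi\ge c$. The derivative of $\chi q+\Omega$ in the direction of $x-x_0$ is then at least $c$. ∎

Let $\tilde\rho$ be the law of $(\Phi(u)+\xi/\sqrt\beta,\,y)$ for independent $u,\xi,y$. Here $u$ is uniform on $\mathbb T$, $\xi\sim\mathcal N(0,I_n)$, and $y$ has density proportional to
$$m(y)=e^{\lambda\cos s-\lambda C_0(\varrho-1)^2}\,1_{\{|s|,\,|\varrho-1|<1/2\}}.$$
Then $\tilde\rho\propto p_0\otimes m$, and $e^{-\lambda U}=(1+o(1))\,p_0\otimes m$ on $D_1$. For large $C_1$,
$$\mathbb P\big(\|\xi\|/\sqrt\beta>r_0/4\big)\le e^{-d}.\tag{8}$$

**Lemma A.4.** *For large $C_1$, we have $\rho_U(D_1^c)\le e^{-d}$, $\rho_U\le2\tilde\rho$ on $D_1$, and $C_P(\rho_U)\le CR^2/k$.*

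*Proof.* By (8) and Lemma A.2, $\tilde\rho(D_1)\ge1-e^{-d}$. This gives the second claim, and also $\int_{D_1}e^{-\lambda U}\ge e^\lambda(c/\lambda)^{d/2}$.

We have $H\ge-\cos s-o(1)$ everywhere and $H\ge-\cos s+w$ on the first interval. Hence $U\ge-1+c(1+\|x-x_0\|^2+\|y\|^2)$ outside $D_1$. It follows that $\rho_U(D_1^c)\le C^de^{-c\lambda}\le e^{-d}$.

For the Poincaré inequality we use IMS localization [28]. Choose smooth functions $\chi_0,\dots,\chi_3$ of $(w,y)$ with $\sum_j\chi_j^2=1$ and $\|\nabla\chi_j\|\le C$, such that $\chi_j$ is supported in $D_j$ for $j\ge1$ and $\chi_0$ vanishes on every $D_j'$. Let $g$ be a smooth compactly supported function plus a constant. Then
$$\sum_j\int\|\nabla(\chi_jg)\|^2d\rho_U\le\int\|\nabla g\|^2d\rho_U+C\int g^2d\rho_U.\tag{9}$$

Let $\partial$ be a Cartesian derivative or $\partial_s$. Substituting $h=\tilde he^{\lambda U/2}$ and integrating by parts gives
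$$\int(\partial h)^2d\rho_U\ge\int\Big(\frac{\lambda^2}4(\partial U)^2-\frac\lambda2\partial^2U\Big)h^2\,d\rho_U.$$
For $h=\chi_0g$, sum over all coordinates and use Lemma A.3 together with $\Delta U\le Cd=C\lambda/C_1$. For $h=\chi_2g$, use $\partial_s^2U=\cos s\le-c$. For $h=\chi_3g$, use $\partial_{y_1}^2U=-2C_0$. In all three cases,
$$\int\|\nabla h\|^2d\rho_U\ge c\lambda\int h^2d\rho_U.$$

It remains to treat $\chi_1g$. By tensorization and the Lipschitz bound on $\Phi$, the first factor of $\tilde\rho$ has Poincaré constant at most $4R^2/k+1/\beta$. The second factor is $c\lambda$-strongly log-concave on a rectangle in $(\varrho,s)$, so its constant is at most $C/\lambda$. Choose the additive constant in $g$ such that $\int\chi_1g\,d\tilde\rho=0$. Comparing the densities on $D_1$ gives
$$\int\|\nabla(\chi_1g)\|^2d\rho_U\ge\frac{ck}{R^2}\int(\chi_1g)^2d\rho_U.$$
Insert the four estimates into (9). Since $k/R^2\to\infty$, the last term of (9) is absorbed. ∎

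Finally, define
$$f_D(z)=\lambda\,U\big((x_0,0)+z/\sqrt d\big),\qquad R=\big\lfloor c\sqrt{\kappa/\log d}\big\rfloor.$$
Then $\|\nabla^2f_D\|\le C$, $\nabla f_D(0)=0$, and $C_P(\rho_D)\le CR^2d/k\le\kappa$.

The function $U$ differs by a bounded amount from the $1$-strongly convex function $\|x-x_0\|^2+C_0\tilde b(\varrho)$, where $\tilde b=\varrho^2/2$ for $\varrho\le2$ and $\tilde b=(\varrho-1)^2+1$ otherwise. If $\|x-x_0\|\ge7$ or $\varrho\ge2$, then $U$ is a fixed function of $(x-x_0,y)$. This proves part 1 of Theorem 2.

### A.4 The lower bound for trained samplers

We work in the coordinates of $U$, where $\delta$ becomes $r_0$, and we do not yet condition on $\mathcal G$. To *read at* $u\in\mathbb T$ means to reveal all entries within distance $5\sqrt k$ of $u$. There are at most $51^k$ of them, and they determine $\Phi$ on $B(u,1)$. We begin by reading at $0$, so that $x_0$ is known. A query at $(x,y)$ then only requires $w$ on $B(x,r_0)$.

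**Simulating a query.** Let $\mathcal N=J^{-1}\Lambda/R\Lambda$ with $J=\lceil5\sqrt k/r_0\rceil$. This is a $\Gamma$-invariant $r_0/2$-net of $\mathbb T$, and $|\mathcal N|\le e^{c_1d}$.

Given adaptively revealed entries, the other entries keep their original law. So $\Phi(u)$ is conditionally Gaussian with covariance $\tau^2I/n$ for some $\tau\ge0$. Call $u\in\mathcal N$ a *candidate* for $x$ if the conditional probability of $\|x-\Phi(u)\|\le3r_0$ exceeds $2^{-n}$.

**Lemma A.5.** *A candidate $u$ lies within $4.5\sqrt k$ of a revealed entry, and the conditional probability of $\|x-\Phi(u)\|>50r_0$ is at most $2^{-n}$.*

*Proof.* A ball of radius $3r_0$ has conditional probability at most $(3\sqrt e\,r_0/\tau)^n$. Hence $\tau\le10r_0$. Without a revealed entry nearby we would have $\tau=1-o(1)$, which proves the first claim.

By the chi-square tail bound, $\Phi(u)$ is within $2\tau$ of its mean except with probability $(4e^{-3})^{n/2}\le2^{-n}$. This event must intersect the event $\|x-\Phi(u)\|\le3r_0$. So the mean is within $23r_0$ of $x$, and the second claim follows. ∎

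We simulate a query as follows. If there is a candidate, read at the first one, say $u_1$, and evaluate (7) by integrating over $B(u_1,1)$ only. Otherwise answer with $w\equiv1$.

Say that a *surprise* occurs at $u\in\mathcal N$ if one of the events
$$\|x-\Phi(u)\|\le3r_0,\qquad\|x-\Phi(u)\|>50r_0$$
holds although its conditional probability just before the query was at most $2^{-n}$. For each query and each $u$, a surprise has probability at most $2\cdot2^{-n}$.

On $\mathcal G$, a query without surprises is answered correctly. If there is no candidate, then no net point is mapped within $3r_0$ of $x$, and so $r(x)>2r_0$. If $u_1$ is used, then $\|x-\Phi(u_1)\|\le50r_0$. Every $u$ contributing to (7) on $B(x,r_0)$ then has $\|\Phi(u)-\Phi(u_1)\|\le55r_0<1/16$, so it lies in $B(u_1,1)$ by (6).

**An experiment with $K$ rounds.** Fix $\theta$. We run $K$ rounds on the same entries with fresh auxiliary randomness. Let $A$ be the set of entries revealed before the current round. A fair coin selects one of two types.

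*Forward round.* Draw $z\sim\nu$. Run $G$ on $z$ with simulated queries, starting from $A$, and simulate one more query at its output. Call this the *forward procedure*.

*Backward round.* Draw $a\in\Gamma$ uniformly. We access the entries through two views. The *plain view* $(\Phi_i)_i$ starts with the entries in $A$. The *shifted view* $(\Phi_{a+i})_i$ starts with none. The round proceeds as follows, without using the value of $a$ in any other way.

1. Draw $u'$ uniformly in $\mathcal V$, read at $u'$ in the shifted view, and form $X=(\Phi(a+u')+\xi/\sqrt\beta,\,y)$. Given all entries, $X\sim\tilde\rho$.
2. Run $E$ on $X$. For each query, look for a candidate first in the plain view and then in the shifted view. Each view computes probabilities from its own revealed entries alone.
3. Run the forward procedure on the resulting code, in the plain view. It starts again from $A$ and ignores what was revealed in steps 1 and 2.

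A *collision* occurs if, by the end of step 3, the two views have revealed entries at distance at most $10\sqrt k$ in $\mathbb T$.

Before a collision, all revealed entries that affect a given $\Phi(u)$ belong to one view. That view computes the true conditional law of $\Phi(u)$, and by Lemma A.5 only that view can declare $u$ a candidate. Thus, on $\mathcal G$, step 2 is simulated correctly unless it has a surprise or a collision occurs.

At the end of either type of round, read at a uniform point $u^*\in\mathcal N$ and record the score
$$Y=1_{\{\text{collision}\}}+|\mathcal N|\,1_{\{\text{a surprise occurred at }u^*\}}.$$
In a backward round, only surprises in step 2 count. The score is determined by the revealed entries and the auxiliary randomness.

**Upper bound on the score.** Condition on the history of the earlier rounds. The plain view reveals at most $6K^251^k$ entries, including $A$, and the shifted view reveals at most $2K51^k$.

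Until the first collision, the round has the same law as a round in which the shifted view accesses an independent copy of the entries. In the latter round, the indices revealed in both views are independent of $a$. A collision therefore has probability at most $12K^3(51^2\cdot101/R)^k$. Consequently,
$$\mathbb E[Y\mid\text{history}]\le12K^3R^{-k/2}+2(K+1)e^{c_1d}2^{-n}\le13K^3R^{-k/2}=:\epsilon_0.\tag{10}$$

**Lower bound on the score.** Now condition on the history and on all entries, and assume $\mathcal G$. Let $\mathcal B$ be the set of latents for which the forward procedure from $A$ has no surprise at any net point. A forward round has expected score at least $\nu(\mathcal B^c)$.

In a backward round, suppose that the true algorithms satisfy $E(X)\in\mathcal B$ and $\|G(E(X))-X\|\le r_0$, and that $\|\xi\|/\sqrt\beta\le r_0/4$. We claim that there is a collision or a surprise in step 2.

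Assume there is neither. Then steps 2 and 3 are both simulated correctly, so the last query is within $2r_0$ of $\Phi(a+u')$. Since it has no surprise, it reads at a candidate $u_1$ with $\|\Phi(u_1)-\Phi(a+u')\|\le52r_0$. By (6), $\operatorname{dist}(u_1,a+u')\le1/4$. The plain view therefore reveals entry $a$. The shifted view revealed the same entry in step 1, which is a collision. This proves the claim.

By Lemma A.4, $\rho_U(\cdot)\le2\tilde\rho(\cdot)+e^{-d}$. Together with (8) and the definition of the overlap, this gives
$$\mathbb E[Y\mid\text{history, all entries}]\ge\tfrac14\,1_{\mathcal G}\,\big(\operatorname{Ov}(\theta)-3e^{-d}\big)_+.\tag{11}$$

**Proof of part 2.** The right-hand side of (11) does not depend on the history. Iterating (11) and (10) over the rounds yields
$$4^{-K}\,\mathbb E\Big[1_{\mathcal G}\big(\operatorname{Ov}(\theta)-3e^{-d}\big)_+^K\Big]\le\mathbb E[Y_1\cdots Y_K]\le\epsilon_0^K.$$
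Sum over the $2^K$ values of $\theta$ and apply Jensen's inequality. Since $\mathbb P(\mathcal G)\ge1/2$,
$$\mathbb E\big[\max_\theta\operatorname{Ov}(\theta)\,\big|\,\mathcal G\big]\le16\epsilon_0+3e^{-d}\le K^3R^{-k/3}.$$
Our choice of $R$ gives $R^{k/3}\ge M$.

**Proof of part 3.** Take $\nu=\mu_\theta$ and $G=\mathrm{Id}$, and use forward rounds only. Let $\pi(\theta)$ be the supremum of $\mathbb P(\|X-z\|\le r_0)$ over all couplings of $X\sim\rho_U$ and $z\sim\nu$, in the present coordinates.

Let $D$ be the set of $(x,y)$ such that $\|x-\Phi(u)\|\le r_0/4$ for some $u$ with $\operatorname{dist}(u,A)>5\sqrt k$. A ball of radius $5\sqrt k$ has volume at most $51^k$. Hence (8) and Lemma A.4 give $\rho_U(D^c)\le\epsilon_0+3e^{-d}$.

If $X\in D$ and $\|X-z\|\le r_0$, then $z\notin\mathcal B$. Indeed, as above, a query at $z$ without surprises would have a candidate within $1/4$ of $u$, contrary to Lemma A.5. So (11) holds with right-hand side $1_{\mathcal G}(\pi(\theta)-\epsilon_0-3e^{-d})_+$.

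The same moment argument gives $\mathbb E[\max_\theta\pi(\theta)\mid\mathcal G]\le K^3/M$. Since $W_1(\mu_\theta,\rho_D)\le\delta/2$ implies $\pi(\theta)\ge1/2$, Markov's inequality completes the proof of Theorem 2. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 4.** Let $\ell=c\sqrt d/\log d$, and suppose that $G$ is $\ell$-Lipschitz with $W_1(G_\sharp\rho_Z,\rho_D)\le\delta/4$. Then $\mathbb E\|DG\|_{\mathrm{HS}}^2\le d\ell^2$. Truncating the Hermite expansion of $G$ at degree $m=\lceil C\ell^2\rceil$ therefore changes it by at most $\delta/10$ in $L_2(\rho_Z)$.

The truncation lies in a ball of radius $C\ell\sqrt d$ in a space of dimension at most $d(d+1)^m$. For small $c$, this ball has a $\delta/10$-net with at most $2^{\lfloor M^{1/4}\rfloor}$ elements, chosen independently of $f_D$. One of these elements pushes $\rho_Z$ to within $\delta/2$ of $\rho_D$. By part 3 of Theorem 2, this has probability at most $2M^{-1/4}$. ∎

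**Proof of Corollary 5.** By Theorem 2 and Markov's inequality, it suffices to construct a two-way sampler of size $K^C$ with $\operatorname{Ov}\ge1-\operatorname{TV}-C2^{-K}$.

(a) Take $E=G^{-1}$ and use (4).

(b) Both $G$ and $G^{-1}$ are $2^K$-Lipschitz. With $6K$ fixed-point iterations per layer, we compute $\hat z$ such that $\|\hat z-G^{-1}(x)\|\le2^{-4K}$. Put $\tau=2^{-2K}$ and $E(x)=\sqrt{1-\tau^2}\,\hat z+\tau\xi$ with $\xi\sim\rho_Z$. Replacing $\hat z$ by $G^{-1}(x)$ changes the law of $E(x)$ by at most $2^{-2K}$ in total variation.

Couple $G^{-1}(X)$ with $z\sim\rho_Z$ so that they agree with probability $1-\operatorname{TV}$. The variable $z'=\sqrt{1-\tau^2}\,z+\tau\xi$ has law $\rho_Z$, and $\|G(z')-G(z)\|\le2^{-K}(\|z\|+\|\xi\|)$. This exceeds $\delta$ with probability at most $C2^{-K}$, which gives the required overlap.

(c) Make a new query whenever the trajectory is in the ball where $f_D$ is random and is at distance at least $\delta/2$ from the last query point. This computes the flow exactly, in either direction, with at most $K+1$ queries. Now argue as in (a).

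(d) The latent consists of the starting point and the standardized Gaussian increments. These correspond bijectively to the path. The encoder draws a backward path and solves for the increments. Then (4) applies. ∎

**Proof of Corollary 7.** We use the martingale argument of [5]. Since $v_t=-\nabla\log(\rho_t/\rho_Z)$, the commutation relation for the Ornstein–Uhlenbeck semigroup gives
$$m_t:=e^tv_t(X_t)=\mathbb E[v_0(X_0)\mid X_s,\ s\ge t].$$
Part 1 of Theorem 2 yields $\mathbb E\|m_0\|^2\le Cd$, which proves the first claim.

Let $h=1/d$ and $N=d\lceil\log d\rceil$. Put $\tau_0=0$ and draw $\tau_j$ uniformly in $((j-1)h,jh)$ for $1\le j\le N$. These times are part of the latent variable.

The time reversal of $X$ has drift $-x-2v_t(x)$. Define a generator that starts in $\rho_Z$ at time $\tau_N$ and, on $[\tau_{j-1},\tau_j]$, replaces $v_t(X_t)$ by $e^{\tau_j-t}v^\theta_{\tau_j}(X_{\tau_j})$. Its steps are Gaussian. As the backward chain take $(X_{\tau_j})_j$. As in case (d), this is a two-way sampler of size $NK$.

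The error in the velocity is
$$e^{-t}(m_t-m_{\tau_j})+e^{\tau_j-t}(v_{\tau_j}-v^\theta_{\tau_j})(X_{\tau_j}).$$
The mean square of the first term is at most $\mathbb E\|m_{\tau_{j-1}}\|^2-\mathbb E\|m_{\tau_j}\|^2$. Its time integral therefore telescopes to at most $2h\,\mathbb E\|m_0\|^2\le C$. After averaging over the times, the second term contributes at most $C\cdot\mathrm{Err}$, where $\mathrm{Err}$ is the integral in the statement.

The Gaussian log-Sobolev inequality gives $\mathrm{KL}(\rho_{\tau_N}\|\rho_Z)\le\frac12\|v_{\tau_N}\|^2_{L_2(\rho_{\tau_N})}\le C$. By Girsanov's theorem, the KL divergence of the backward path law from the forward one is thus at most $C(1+\mathrm{Err})$. The Bretagnolle–Huber inequality and (4) give
$$\operatorname{Ov}(\theta)\ge\tfrac12e^{-C(1+\mathrm{Err})}.$$
By Theorem 2, $\max_\theta\operatorname{Ov}(\theta)\le M^{-1/2}$ with probability at least $1-1/K$. Hence $\mathrm{Err}\ge c\log M$. ∎
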